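# When Is Muon Optimal? Heavy-Tailed Minimax Rates With and Without Exact Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that gradient noise has a bounded $p$-th moment in nuclear norm, and let $q=p/(p-1)$. On $m\times n$ matrices, Muon then needs $O(\min\{m,n\}\frac{\Delta L}{\varepsilon^2}(\sigma/\varepsilon)^q)$ samples to reach an $\varepsilon$-stationary point. The known matching lower bounds let the matrix grow as $\varepsilon\to0$. For square matrices they also withhold function values from the algorithm, and the case with values was left open. We settle that case: with exact values, the minimax complexity over all randomised algorithms is

$$\Theta\Big(\min\{m,n\}\,\frac{\Delta L}{\varepsilon^2}\,\min\big\{\max\{m,n\},\,(\sigma/\varepsilon)^{q}\big\}\Big)$$

whenever $mn$ exceeds an absolute constant. Without values, Muon's rate is optimal for all small $\varepsilon$ once $mn\ge Cq$. This threshold has the right order, since we give a polynomially faster algorithm for $mn<q+2$. Both characterisations extend to all Schatten-$r$ and $\ell_r$ geometries with $r\in[2,\infty]$.

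## 1 Introduction

We study the search for a point with small gradient in the problem

$$\min_{x\in\mathcal B}F(x),$$

where $\mathcal B$ is a normed space of matrices or vectors and $F$ is smooth and non-convex. Gradients are observed through noise with a finite moment of order $p\in(1,2]$. Throughout, $q=p/(p-1)$.

Muon (Jordan et al., 2024) is normalised steepest descent in the spectral norm. Hübler, Pethick and Sra (2026) and Zhang and Lin (2026) showed that, to leading order, it brings the nuclear norm of the gradient below $\varepsilon$ with

$$O\Big(\min\{m,n\}\cdot K\cdot(\sigma/\varepsilon)^q\Big)\ \text{samples},\qquad K:=\Delta L/\varepsilon^2. \tag{1}$$

Both papers prove matching lower bounds, which leave two gaps.

The first concerns the shape. Hübler et al. require an aspect ratio of at least $K$. Zhang and Lin allow square matrices, but need the longer side to exceed $K$ by a logarithmic factor. For a given layer, neither result applies once $\varepsilon$ is small.

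The second concerns the oracle. The standard model of Arjevani et al. (2023) returns the exact value $F(x)$ along with a stochastic gradient. Zhang and Lin exclude values, which could leak the hidden signs in their instance, and they state the lower bound in the standard model as an open problem. We therefore ask:

> *For a matrix of a given shape, when is (1) the best possible rate, and how much do exact function values help?*

**Contributions.** We determine the minimax complexity in both models, for arbitrary randomised algorithms.

(i) With exact values, the complexity is $\Theta(K\min\{mn,\ \min\{m,n\}(\sigma/\varepsilon)^q\})$ for all $mn\ge C$. So (1) remains optimal exactly when $\max\{m,n\}\gtrsim(\sigma/\varepsilon)^q$. This resolves the problem of Zhang and Lin.

(ii) With gradients only, (1) is optimal whenever $mn\ge Cq$, a condition that does not involve $\varepsilon$. For fixed $mn<q+2$, we improve its $\varepsilon^{-(q+2)}$ dependence to $\widetilde O(\varepsilon^{-\max\{mn,q\}})$. The number of parameters needed for Muon to be optimal is thus $\Theta(q)$.

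(iii) We obtain the sharp dimension factor for every Schatten-$r$ and $\ell_r$ norm with $r\ge2$, including the $\ell_\infty$ geometry of Signum.

| Lower bound matching (1) | Algorithms | Exact values | Condition on the shape |
|---|---|---|---|
| Hübler et al. (2026) | zero-respecting | no | $\max\{m,n\}\ge K\min\{m,n\}$ |
| Zhang and Lin (2026) | randomised | no | $\max\{m,n\}=\widetilde\Omega(K)$ |
| Theorem 3.1(a) | randomised | yes | $mn\ge C$ and $\max\{m,n\}\gtrsim(\sigma/\varepsilon)^q$ |
| Theorem 3.1(b) | randomised | no | $mn\ge Cq$ |

## 2 Preliminaries

**Notation.** Fix $r\in[2,\infty]$ with conjugate exponent $r'$. The space $(\mathcal B,\|\cdot\|)$ is one of the following:

- $\mathbb R^{m\times n}$ with the Schatten-$r$ norm, where we set $N=mn$ and $\kappa=\min\{m,n\}$;
- $\mathbb R^N$ with the $\ell_r$ norm, where we set $\kappa=N$.

We write $\|\cdot\|_t$ for the Schatten-$t$ or $\ell_t$ norm respectively, so the dual norm is $\|\cdot\|_*=\|\cdot\|_{r'}$. Euclidean and Frobenius norms are written $|\cdot|$.

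**Assumption 1.** $F(0)-\inf F\le\Delta$.

**Assumption 2.** $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|$ for all $x,y$.

**Assumption 3.** The estimator $G$ satisfies $\mathbb E\,G(x,\xi)=\nabla F(x)$ and $\mathbb E\|G(x,\xi)-\nabla F(x)\|_*^p\le\sigma^p$ for all $x$.

**Oracles.** In the *gradient model*, a query $x$ returns $G(x,\xi)$ for a fresh independent $\xi$. In the *value model*, it also returns $F(x)$. The complexities $\mathfrak m^{\rm grad}_\varepsilon$ and $\mathfrak m^{\rm val}_\varepsilon$ are the least numbers of queries with which some randomised algorithm outputs $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|_*\le\varepsilon$ on every instance satisfying Assumptions 1–3.

**Algorithm.** Given gradient estimates $m_t$, normalised steepest descent iterates

$$x_{t+1}=x_t+\eta\operatorname*{argmin}_{\|d\|\le1}\langle m_t,d\rangle. \tag{2}$$

For the spectral norm and minibatch averages $m_t$, this is idealised Muon with momentum parameter zero.

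### 2.1 Tools from the Geometry of Norms

We use two classical results.

**Theorem 2.1** (Clarkson–McCarthy; see Ball et al., 1994). *For $t\in[1,2]$ we have $\|x+y\|_t^t+\|x-y\|_t^t\le2\|x\|_t^t+2\|y\|_t^t$.*

Induction gives $\mathbb E\|\sum_i\pm x_i\|_t^t\le\sum_i\|x_i\|_t^t$ for independent fair signs. By symmetrisation and Jensen's inequality, independent centred $Y_i$ therefore satisfy

$$\mathbb E\Big\|\sum_iY_i\Big\|_t\le2\Big(\sum_i\mathbb E\|Y_i\|_t^u\Big)^{1/u},\qquad1\le u\le t\le2. \tag{3}$$

**Theorem 2.2** (Dvoretzky–Milman; see Figiel et al., 1977). *Suppose a norm on $\mathbb R^N$ is at most $b|\cdot|$ and has mean $M$ on the unit sphere. Then it is at least $\frac M2|\cdot|$ on some subspace of dimension at least $cN(M/b)^2$, where $c>0$ is absolute.*

## 3 Main Result

Section 3.1 states the minimax rates, Section 3.2 specialises them to Muon, and Section 3.3 shows that the condition on the dimension is needed.

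### 3.1 Minimax Rates for Schatten and $\ell_r$ Norms

For $\lambda\ge1$ define

$$H(\lambda):=\begin{cases}\lambda^q,&2\le r\le q,\\ \min\{\lambda^r,\ \kappa^{1-q/r}\lambda^q\},&q<r<\infty,\\ \kappa\lambda^q,&r=\infty.\end{cases}$$

**Theorem 3.1 (Minimax Complexity).** *There are absolute constants $c,C>0$ such that the following holds for all $p\in(1,2]$, $r\in[2,\infty]$, $\Delta,L,\sigma>0$ and $0<\varepsilon\le c\min\{\sigma,\sqrt{\Delta L}\}$.*

*(a) If $N\ge C$, then*

$$cK\min\{N,H(c\sigma/\varepsilon)\}\le\mathfrak m_\varepsilon^{\rm val}\le CK\min\{N,H(C\sigma/\varepsilon)\}.$$

*(b) If $N\ge Cq$, then*

$$cK\,H(c\sigma/\varepsilon)\le\mathfrak m_\varepsilon^{\rm grad}\le CK\,H(C\sigma/\varepsilon).$$

The upper bounds follow from the standard analysis of (2), with minibatches or finite differences (Appendix B.1). The new content is the lower bounds, proved in Appendix C.

For $r>q$, Hübler et al. give two guarantees: one is dimension-free with a worse exponent, and the other pays $\kappa^{1-q/r}$. Part (b) shows that the smaller of their leading terms is optimal.

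*Proof sketch.* The hard function rises along one coordinate, except inside a hidden tube where it falls. The tube passes through about $K$ cells, grouped into nested rooms of rapidly growing size. Each room is too small, relative to its parent, to be found by guessing within the time needed to traverse the parent. This lets all cells share the same $\Theta(N)$ dimensions, which we place in a subspace where $\|\cdot\|_*$ is nearly Euclidean.

To leave a cell, the algorithm must locate a random unit vector. A function value gives at most one linear measurement of that vector. A stochastic gradient is usually uninformative, and otherwise gives a short integer message. We fix the messages by a union bound and treat the values by rotational invariance. Each cell then costs about $\min\{N,H\}$ queries with values and $H$ queries without them.

### 3.2 Consequences for Muon

**Corollary 3.2.** *For the spectral norm, under the respective conditions of Theorem 3.1 and with constants depending only on $p$,*

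$$\mathfrak m_\varepsilon^{\rm val}=\Theta\Big(\min\{m,n\}\frac{\Delta L}{\varepsilon^2}\min\Big\{\max\{m,n\},\Big(\frac\sigma\varepsilon\Big)^q\Big\}\Big),\qquad\mathfrak m_\varepsilon^{\rm grad}=\Theta\Big(\min\{m,n\}\frac{\Delta L}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^q\Big).$$

In the worst case, combining values and gradients therefore gains at most a constant factor over using the better of the two alone. For $n\times n$ matrices, Muon is optimal even among methods that see the exact loss as long as $(\sigma/\varepsilon)^q\lesssim n$. Beyond that point, finite differences are optimal.

**Remark 3.3.** Consider a network with norm $\max_l\|W_l\|_\infty$, where $W_l\in\mathbb R^{m_l\times n_l}$ and $\|\cdot\|_\infty$ is the spectral norm. Let $\kappa=\sum_l\min\{m_l,n_l\}$ and apply the $\ell_\infty$ instance to the $\kappa$ diagonal entries. Extracting diagonals is a contraction, and the dual norm of diagonal matrices is the $\ell_1$ norm. Hence the factor $\kappa$ in the network bound of Hübler et al. is optimal in the gradient model whenever $\kappa\ge Cq$.

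### 3.3 A Faster Method Below the Threshold

Part (a) needs some lower bound on $N$, since $O(1/\varepsilon)$ values suffice for $N=2$ (Hollender and Zampetakis, 2023). In part (b), that bound has to grow linearly with $q$.

**Theorem 3.4.** *Fix $\mathcal B,p,\Delta,L,\sigma$. As $\varepsilon\to0$,*

$$\mathfrak m_\varepsilon^{\rm grad}\le\varepsilon^{-\max\{N,q\}}\big(\log(1/\varepsilon)\big)^{O(1)}.$$

*In particular, (1) is not optimal when $N<q+2$.*

For $N\le q$, the factor $K$ disappears entirely, up to logarithms. The proof is in Appendix B.2.

## 4 Related Work

**Muon under Heavy Tails.** The closest works are Hübler et al. (2026) and Zhang and Lin (2026). The former prove their sharp bound for zero-respecting methods and indicate an extension by random rotations. Both obtain the factor $\min\{m,n\}$ by revealing only a small part of the gradient matrix at a time, and we borrow this idea. Hiding a gradient behind a rare Bernoulli event is due to Arjevani et al. (2023) and, for heavy tails, Zhang et al. (2020). Optimal Euclidean rates for normalised methods were proved by Hübler et al. (2025) and Liu and Zhou (2025). Tao et al. (2026) prove fixed-dimensional lower bounds for SignSGD and Muon themselves, under a different noise model.

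**Fixed Dimension.** Hidden paths on a sloping background appear in Vavasis (1993), Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023). For noiseless oracles, the exponent of gradient descent was recently shown to be optimal in fixed dimension (Ou and Paudice, 2026; arXiv:2612.39689). We claim no novelty for that phenomenon. We build a separate instance because our argument needs to control gradient sizes and value information at every scale. Its nested form is inspired by Whitney (1935).

**Techniques.** Guzmán and Nemirovski (2015) used Euclidean sections to transfer lower bounds between norms. Our messages use stochastic rounding, as in gradient compression (Alistarh et al., 2017). The rotational invariance argument in Lemma A.3 is standard. Theorem 3.4 combines multilevel Monte Carlo (Heinrich, 2001) with iterated perturbations in the style of Borwein and Preiss (1987) and Allen-Zhu (2018).

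## 5 Conclusion and Limitations

Muon's heavy-tailed rate is minimax optimal for every shape with at least $Cq$ entries. Exact values improve it precisely when finite differences are cheaper than a minibatch.

Our constants are not optimised, and $c$ is extremely small. The threshold in the gradient model is located only between $q+2$ and $Cq$. As in the earlier lower bounds, the oracle is a general unbiased estimator with one query per sample, so we do not cover smooth sample losses that can be queried repeatedly.

## References

- Alistarh, Grubic, Li, Tomioka, Vojnovic (2017). QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*.
- Allen-Zhu (2018). How to make the gradients small stochastically. *NeurIPS*.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Ball, Carlen, Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
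- Borwein, Preiss (1987). A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. AMS*.
- Bubeck, Mikulincer (2020). How to trap a gradient flow. *COLT*.
- Figiel, Lindenstrauss, Milman (1977). The dimension of almost spherical sections of convex bodies. *Acta Math.*
- *Gradient descent is optimal for nonconvex optimization when $d\ge7$* (2026). arXiv:2612.39689.
- Guzmán, Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- Heinrich (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
- Hollender, Zampetakis (2023). The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.
- Hübler, Fatkhullin, He (2025). From gradient clipping to normalization for heavy tailed SGD. *AISTATS*.
- Hübler, Pethick, Sra (2026). Free heavy-tailed lunch for Muon. arXiv:2606.14560.
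- Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- Liu, Zhou (2025). Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. *ICLR*.
- Ou, Paudice (2026). Finding stationary points in fixed dimension. arXiv:2612.42959.
- Tao, Yu, Zou, Zhang (2026). When and why Muon wins. arXiv:2611.41906.
- Vavasis (1993). Black-box complexity of local minimization. *SIAM J. Optim.*
- Whitney (1935). A function not constant on a connected set of critical points. *Duke Math. J.*
- Zhang, Karimireddy, Veit, Kim, Reddi, Kumar, Sra (2020). Why are adaptive methods good for attention models? *NeurIPS*.
- Zhang, Lin (2026). Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, October version.

## Appendix A. Technical Lemmas

**Lemma A.1 (Embedding).** *There are an absolute $c_0\in(0,1]$, a dimension $d\ge c_0N$ and a linear Euclidean isometry $E:\mathbb R^d\to\mathcal B^*$ such that $\Phi:=\kappa^{1/r-1/2}E$ satisfies*

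$$c_0|g|\le\|\Phi g\|_*\le|g|.$$

*Proof.* We have $\|\cdot\|_1\le\sqrt\kappa\,|\cdot|$. The spherical mean of $\|\cdot\|_1$ is $M=\mathbb E\|\Gamma\|_1/\mathbb E|\Gamma|$, where $\Gamma$ is standard Gaussian. For vectors, $M\gtrsim\sqrt N$. For matrices, $|\Gamma|^2\le\|\Gamma\|_1\|\Gamma\|_\infty$, Cauchy–Schwarz and the standard bound $\mathbb E\|\Gamma\|_\infty\le\sqrt m+\sqrt n$ give

$$M\ge\mathbb E|\Gamma|/\mathbb E\|\Gamma\|_\infty\gtrsim\sqrt\kappa.$$

Theorem 2.2 yields a subspace of dimension at least $c_0N$ on which $\|\cdot\|_1\ge c_0\sqrt\kappa\,|\cdot|$. Let $E$ map onto it, and use $\kappa^{-1/r}\|\cdot\|_1\le\|\cdot\|_*\le\kappa^{1/2-1/r}|\cdot|$. ∎

Fix an integer $\nu\in[1,\kappa]$. Split the $\kappa$ columns into $\nu$ groups of size at most $2\kappa/\nu$, using rows instead if $m<n$ and coordinates in the vector case. Let $P_1,\dots,P_\nu$ be the corresponding sets of entries.

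Draw $I$ uniformly from $\{1,\dots,\nu\}$ and, independently, $V$ uniformly from $[0,1)$. For $|g|\le1$ define the *message* $\mu(g)$ and its decoding $Q(g)$ by

$$\mu(g)_i:=\mathbf 1\{i\in P_I\}\big\lfloor\sqrt N(Eg)_i+V\big\rfloor,\qquad Q(g):=\kappa^{1/r-1/2}\frac{\nu}{\sqrt N}\,\mu(g).$$

**Lemma A.2 (Quantisation).** *We have $\mathbb E\,Q(g)=\Phi g$ and $(\mathbb E\|Q(g)\|_*^2)^{1/2}\le3\nu^{1/r}$. Moreover, $\mathbb E\big[\#P_I+\sum_i|\mu(g)_i|\big]\le3N/\nu$.*

*Proof.* Each entry is selected with probability $1/\nu$, and $\mathbb E\lfloor a+V\rfloor=a$. This gives unbiasedness and $\mathbb E\,\#P_I=N/\nu$. From $|\mu_i|\le\sqrt N|(Eg)_i|+1$ we get $\mathbb E\sum_i|\mu_i|\le2N/\nu$ and $\mathbb E|\mu|^2\le4N/\nu$. Finally, $Q(g)$ has rank, or support size, at most $2\kappa/\nu$. Hence $\|Q(g)\|_*\le(2\kappa/\nu)^{1/2-1/r}|Q(g)|$, which gives the second moment bound. ∎

**Lemma A.3 (Linear Measurements).** *Let $\omega$ be uniform on the unit sphere of $\mathbb R^D$. A procedure adaptively chooses $u_1,\dots,u_k$, observes each $\langle u_i,\omega\rangle$, and outputs $u_{k+1}$. If $k+1\le D/2$ and $0<\delta\le1$, then*

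$$\mathbb P(|\omega-u_{k+1}|\le\delta)\le(2\delta)^{D/2}.$$

*Proof.* Apply Gram–Schmidt to obtain orthonormal $v_1,\dots,v_{k+1}$ whose span contains every $u_i$, adding a new direction whenever $u_i$ is redundant. Each $v_i$ is a function of the earlier coordinates $\langle v_l,\omega\rangle$, $l<i$. By induction, given these coordinates, the remaining component of $\omega$ is rotationally invariant in the orthogonal complement. So the $k+1$ coordinates have the same law as for a fixed basis.

The event forces $\omega$ to be within $\delta$ of the span. Let $\Gamma\in\mathbb R^D$ be standard Gaussian and let $\Gamma'$ consist of its last $D-k-1\ge D/2$ coordinates. The probability is at most

$$\mathbb P(|\Gamma'|\le\delta|\Gamma|)\le\mathbb E\exp\Big(\frac{|\Gamma|^2}4-\frac{|\Gamma'|^2}{4\delta^2}\Big)\le2^{D/2}\delta^{D-k-1}\le(2\delta)^{D/2}.\qquad∎$$

## Appendix B. Upper Bound Proofs

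### B.1 Upper Bounds in Theorem 3.1

By smoothness, the iterates (2) satisfy

$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|_*+2\eta\|m_t-\nabla F(x_t)\|_*+L\eta^2/2.$$

Start at $0$, take $\eta=\varepsilon/(2L)$, run $\lceil8K\rceil$ steps and output a uniformly random iterate. Telescoping shows that this succeeds whenever $\mathbb E\|m_t-\nabla F(x_t)\|_*\le\varepsilon/4$ for all $t$.

For a batch of size $b$, inequality (3) bounds this error as follows.

- If $r\le q$, take $(t,u)=(r',p)$ to get $2\sigma b^{-1/q}$.
- If $r>q$, take $t=u=p$ and use $\|\cdot\|_p\le\|\cdot\|_*\le\kappa^{1/q-1/r}\|\cdot\|_p$ to get $2\sigma\kappa^{1/q-1/r}b^{-1/q}$.
- If $q<r<\infty$, take $t=u=r'$ to get also $2\sigma b^{-1/r}$.

Thus $b=\lceil H(8\sigma/\varepsilon)\rceil$ suffices. In the value model, forward differences with a small enough increment achieve the same error with $N+1$ queries. ∎

### B.2 Proof of Theorem 3.4

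Here constants may depend on the fixed parameters, and $\widetilde O$ hides powers of $\log(1/\eta)$ for a small $\eta>0$. By equivalence of norms we may take $\|\cdot\|$ to be $\ell_\infty$.

*Step 1: estimating $F$ on a cube.* Let $R\le\Delta/\eta$. We claim that $\widetilde O(\eta^{-\max\{N,q\}})$ queries produce a continuous $\hat F$ that, with probability at least $1-\eta^3$, is within $\eta R/4$ of $F-F(x)$ on $x+[-R,R]^N$.

Let $\mathcal G_{-1}=\{x\}$. For $0\le i\le i_*$, let $\mathcal G_i$ be the grid through $x$ in the cube with spacing $h_i=R2^{-i}$. Here $i_*\ge0$ is minimal with $Lh_{i_*}^2\le\eta R/8$, so $2^{i_*}\lesssim1/\eta$. Link each $y\in\mathcal G_i$ to some $y'\in\mathcal G_{i-1}$ within distance $h_i$.

Estimate $F(y)-F(y')$ by averaging $\langle G(\cdot,\xi),y-y'\rangle$ over $b_i$ equally spaced points of the segment. By smoothness and (3), the mean absolute error is $O(h_i^2/b_i+h_ib_i^{-1/q})$. This is at most $\eta R/(32(i_*+1))$ for some

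$$b_i=\widetilde O\big(1+R4^{-i}/\eta+(2^i\eta)^{-q}\big)=\widetilde O\big((2^i\eta)^{-q}\big),$$

where we used $R\lesssim1/\eta$, $2^i\eta\lesssim1$ and $q\ge2$.

Take the median of $O(\log(1/\eta))$ repetitions. With probability at least $1-\eta^3$, every link then has error at most $\eta R/(8(i_*+1))$. Sum along links and interpolate multilinearly on $\mathcal G_{i_*}$. The total error is at most $\eta R/8+Lh_{i_*}^2/2\le\eta R/4$. The cost is $\sum_i\widetilde O(2^{iN}(2^i\eta)^{-q})=\widetilde O(\eta^{-\max\{N,q\}})$.

*Step 2: shrinking the cube.* Set $x_0=0$, $R_k=2^{-k}\Delta/\eta$ and $\Psi_k=F+\eta\sum_{i<k}\|\cdot-x_i\|$. We maintain the invariant

$$\Psi_k(x_k)\le\inf\Psi_k+\eta R_k,$$

which holds for $k=0$. It implies that $\Psi_{k+1}(y)>\Psi_{k+1}(x_k)$ whenever $\|y-x_k\|>R_k$. So $\Psi_{k+1}$ attains its infimum in the cube of radius $R_k$ around $x_k$. Apply Step 1 to this cube, and let $x_{k+1}$ minimise $\Psi_{k+1}$ over it with $\hat F$ in place of $F$. The loss is at most $\eta R_k/2=\eta R_{k+1}$, as required.

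Stop at the first $k$ with $R_k\le\eta$, so that $k=O(\log(1/\eta))$. The invariant gives $F(y)\ge F(x_k)-k\eta\|y-x_k\|-\eta^2$ for all $y$. Comparing this with a steepest descent step of length $\eta$ yields

$$\|\nabla F(x_k)\|_*\le(k+1+L/2)\eta.$$

Some call to Step 1 fails with probability at most $k\eta^3$. Even then $\|x_k\|\le2\Delta/\eta$, so $\|\nabla F(x_k)\|_*\le\sqrt{2L\Delta}+2L\Delta/\eta$. The expected gradient norm is therefore $O(\eta\log(1/\eta))$. Take $\eta$ to be a small multiple of $\varepsilon/\log(1/\varepsilon)$. ∎

## Appendix C. Lower Bound Proofs

Take $d$ from Lemma A.1 and put $D=d-1$. Let $\bar q=q$ in the gradient model and $\bar q=0$ in the value model. For large enough $C$, the hypothesis on $N$ ensures

$$D\ge c_0N/2,\qquad D\ge72(4+2\bar q). \tag{4}$$

In this appendix, $\lesssim$ hides absolute constants only.

### C.1 The Hard Function

**Scales.** Let $\ell_0=\lceil11000/c_0\rceil$, $\ell_{j+1}=\lceil9\ell_j/8\rceil$ and $R_j=4^{\ell_j}$. Then $R_j^{9/8}\le R_{j+1}\le4R_j^{9/8}\le R_j^2$. For $j\ge1$ it follows that

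$$\frac{16R_{j-1}}{R_j}\le R_j^{-1/18},\qquad R_{j+1}^{3/2}\lesssim R_{j-1}^2,\qquad2^{147N}\le R_j^{D/72}. \tag{5}$$

Put $\Lambda_j=(R_j/R_1)^{3/2}$ and $M_1=0$. For $j\ge2$ put $M_j=\Lambda_j/\Lambda_{j-1}$, which is an integer.

**Tree.** Nodes are either *rooms* or *exits*. A room $v$ of level $j\ge1$ has $M_j$ child rooms, followed by one childless exit $e(v)$. All these children have level $j-1$. The root is a room of level $J\ge2$, but it may have any number $M\in\{1,\dots,M_J\}$ of child rooms.

Rooms of level 1 are called *cells*. There are $\Lambda=M\Lambda_{J-1}$ of them. For any real $K'\ge1$, we can choose $J$ and $M$ so that $K'/2\le\Lambda\le K'$.

Number the nodes in depth-first preorder, with root $0$. The subtree of a room $v$ is then the interval $[v,e(v)]$. If $v\ne0$, its next sibling is $v^+:=e(v)+1$.

Each node $k\ne0$ has an independent *key* $\omega_k$, uniform on the unit sphere of $\mathbb R^D$. Set $y_0=0$, and

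$$y_k=y_v+R_j\omega_k/4\qquad\text{if $k$ is a child of a room $v$ of level $j$.}$$

Let $B_k$ be the closed ball with centre $y_k$ and radius $R_{\operatorname{lev}(k)}$. It lies within distance $5R_j/16$ of $y_v$.

**Wells.** Let $h(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Set $\varphi(u)=h(2-2|u|)$. Then $\varphi=1$ for $|u|\le1/2$ and $\varphi=0$ for $|u|\ge1$. Its gradient is a non-positive multiple of $u$, is bounded by $3$, and is $O(1)$-Lipschitz. Since $h'(t)\ge3t$ and $h(t)\le3t^2$ on $[0,1/2]$, symmetry gives

$$|\nabla\varphi|^2\ge\min\{\varphi,1-\varphi\}. \tag{6}$$

For $x=(y,z)\in\mathbb R^D\times\mathbb R$ with $z\ge0$, define

$$f(y,z)=z+W(y)-a(z)\,\varphi\Big(\frac{y-\gamma(z)}{\rho(z)}\Big)-\sum_{\text{rooms }v}b_v(z)\,\varphi\Big(\frac{y-y_v}{R_{\operatorname{lev}(v)}}\Big),$$

where $W(y)=\frac12(|y|-R_J/2)_+^2$. We call the third term the *moving well* and the summands the *static wells*.

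**Schedule.** We specify $a,b_v,\gamma,\rho$ recursively as the height $z$ increases. The *visit* of a room $v$ of level $j$ starts at a height $z_v$ where $(\gamma,\rho)=(y_v,R_j)$ and $a$ has some value $A_v\ge R_j$. At that height we reset $a$ to $R_j$ and set $b_v=A_v-R_j$, which leaves $f$ unchanged.

Each *phase* of $v$ has length $R_j$. In a phase starting at $z_0$, write $\vartheta=h((z-z_0)/R_j)$. To *move* to a target means that $(\gamma,\rho)$ interpolates linearly in $\vartheta$ from its current value to the target. The visit proceeds as follows.

1. *Descent phase:* move to $(y_{v+1},R_{j-1})$.
2. For each child room $u$ in order:
   - visit $u$, which ends with $(\gamma,\rho)=(y_{e(u)},R_{j-2})$;
   - *transfer phase after $u$:* move to $(y_{e(u)}+y_{u^+}-y_u,\ R_{j-2})$;
   - *opening phase at $u^+$:* move to $(y_{u^+},R_{j-1})$.
3. *Merge phase:* keep $(\gamma,\rho)=(y_{e(v)},R_{j-1})$ and set $b_v=(1-\vartheta)(A_v-R_j)$.

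The depth $b_v$ is constant before the merge and zero outside the visit. In every phase, $a'=2-\sum_vb_v'$. The depths and the phase boundaries do not depend on the keys.

The visit of the root occupies $[0,Z]$ and has $A_0=R_J$. For $z>Z$ we freeze $\gamma,\rho$ and let $a'=2(1-z+Z)_+$. For $z<0$ we set

$$f(y,z)=\zeta(z)+W(y)-(R_J+z+\zeta(z))\,\varphi(y/R_J),$$

where $\zeta(0)=0$ and $\zeta'(z)=\max\{1+2z,-1\}$.

**Pieces.** A *piece of level $j$* is either the static well of a level-$j$ room, restricted to its visit, or the moving well, restricted to one phase of such a room. For pieces, and for the territories below, heights above $Z$ count as part of the root's merge.

We use half-open height intervals and right derivatives in $z$. Then $f$ is the sum of the pieces and a key-independent function $f_0$, and

$$\nabla f=\nabla f_0+\sum_jg_j,$$

where $g_j$ sums the gradients of the level-$j$ pieces.

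**Lemma C.1.** *There are absolute $c_1,C_1>0$ such that, for all keys:*

1. *$f$ has a $C_1$-Lipschitz gradient, and $f(0)-\inf f\le C_1\Lambda$.*
2. *$|g_j|\le C_1R_j/R_1$, and at each point at most three of the $g_j$ are non-zero.*
3. *$|\nabla f(y,z)|\ge c_1$ unless $z\ge Z$ and $y\in B_{e(0)}$.*

*Proof.* *Lengths and gap.* The length $Z_j$ of a full level-$j$ visit satisfies $Z_1=2R_1$ and $Z_j=M_jZ_{j-1}+(2M_j+2)R_j$. Hence

$$0\le Z_jR_j^{-3/2}-Z_{j-1}R_{j-1}^{-3/2}\le4R_jR_{j-1}^{-3/2}\le16R_{j-1}^{-3/8}.$$

These bounds are summable, so $Z_j\asymp R_j^{3/2}$. Likewise $Z\lesssim MR_{J-1}^{3/2}\lesssim\Lambda$.

For $z\ge0$ the total depth of the wells is at most $R_J+2\min\{z,Z\}+1$. For $z<0$ we have $f\ge-R_J-1/4$. Since $f(0)=-R_J$, the gap is at most $Z+1$.

*Depths.* Let $v$ have level $j$. In its phases other than the merge, $a=R_j+2(z-z_v)$, so $R_j\le a\lesssim R_j^{3/2}$. In those phases, $R_{\max\{j-2,0\}}\le\rho\le R_j$.

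If $v\ne0$, the same bound for its parent gives $A_v\lesssim R_{j+1}^{3/2}\lesssim R_{j-1}^2$. During its merge we therefore have $\rho=R_{j-1}$, $R_j^{3/2}\lesssim a\lesssim R_{j-1}^2$ and $2\le a'\lesssim R_{j-1}$. For the root, $b_0=0$, so the formula for $a$ persists through the merge. Using (5), every phase satisfies

$$a\lesssim\rho^2,\qquad2\le a'\lesssim\rho,\qquad|a''|\lesssim1,\qquad a'\rho^2\lesssim a^2. \tag{7}$$

A move displaces $\gamma$ by at most $R_j/2$ and $\rho$ by at most $R_j$. Thus $|\gamma'|+|\rho'|\le3$ and $|\gamma''|+|\rho''|\lesssim1/\rho$. Also $b_v\lesssim R_j^2$, $|b_v'|\lesssim R_j$ and $|b_v''|\lesssim1$.

*Smoothness.* Write $\psi=\varphi((y-\gamma)/\rho)$. Its first derivatives are $O(1/\rho)$ and its second derivatives are $O(1/\rho^2)$ almost everywhere. Within a phase, each level-$j$ piece therefore has an $O(1)$-Lipschitz gradient of norm $O(R_j)$. The same estimates hold for $z>Z$ and $z<0$.

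The rooms being visited at a given height are nested, so their annuli $\{R_j/2\le|y-y_v|\le R_j\}$ are disjoint. Near any point of a phase, the only non-constant pieces are the moving well, at most one static well whose annulus contains the point, and at most one merging well.

At a phase boundary, $\gamma'$, $\rho'$ and all $b_v'$ vanish and $a'=2$. So $\partial_zf=1-2\psi$ on both sides, and $\nabla f$ is continuous. This proves claims 1 and 2.

*Gradient lower bound.* Consider a phase of $v$, and put $S=a|\nabla_y\psi|$. The moving ball lies in $B_v$, and $|\gamma-y_v|\le R_j/2$.

Where $S>0$, the static wells of strict ancestors of $v$ are flat, and so is $W$ unless $v=0$. The moving well contributes a positive multiple of $y-\gamma$ to $\nabla_yf$. The rest is a non-negative multiple of $y-y_v$ that vanishes unless $|y-y_v|\ge R_j/2$. In that case $\langle y-y_v,y-\gamma\rangle\ge0$. Hence $|\nabla_yf|\ge S$ everywhere in the phase.

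Next, $a|\partial_z\psi|\le3S$. Writing $\varphi_v=\varphi((y-y_v)/R_j)$, we obtain

$$|\partial_zf-\chi|\le3S,\qquad\chi:=1-2\psi+(a'-2)(\varphi_v-\psi).$$

If $a'>2$, the phase is a merge, and $\varphi_v=1$ on the support of $\psi$. There are three cases.

- If $\psi\le1/4$, then $\chi\ge1/2$.
- If $1-\psi\le1/(2a')$, then $\chi=-1+a'(1-\psi)\le-1/2$.
- Otherwise $\min\{\psi,1-\psi\}\ge1/(2a')$, and (6) and (7) give $S\ge a/(\rho\sqrt{2a'})\gtrsim1$.

In the first two cases, $4|\nabla f|\ge|\partial_zf|+3S\ge1/2$.

For $z<0$ we have $|\nabla_yf|\ge(|y|-R_J/2)_+$. If this is at most $1$, then

$$\partial_zf=-1+(1+\zeta')(1-\varphi(y/R_J))\le-1+6/R_J\le-1/2.$$

For $z\ge Z$ and $y\notin B_{e(0)}$ we have $\partial_zf=1$. ∎

### C.2 Where the Keys Are Visible

Let $k$ be a child of a room $v$ of level $j$. Its *territory* $\mathcal T_k$ consists of the points $(y,z)$ with $|y-\bar y_k(z)|\le R_{j-1}$, at those of the following heights that apply to $k$.

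| Heights | Centre $\bar y_k(z)$ |
|---|---|
| the opening at $k$; the visit of $k$; the merge of $v$ if $k=e(v)$ | $y_k$ |
| the transfer after $u$, with $\vartheta\le\frac12$ if $k=u$ and $\vartheta\ge\frac12$ if $k=u^+$ | $(1-\vartheta)y_u+\vartheta y_{u^+}$ |
| the transfer after $v$, if $k=e(v)$ and $v\ne0$ | $y_k+\vartheta(y_{v^+}-y_v)$ |

We let $\mathcal T_0$ be the whole space.

**Lemma C.2.** *With $k,v,j$ as above:*

1. *If $x\in\mathcal T_k$, then $\omega_k$ is within $8R_{j-1}/R_j$ of a point determined by $x$ and the other keys. The set $\mathcal T_v$ does not depend on $\omega_k$.*
2. *If $l$ is a strict descendant of a room $u\ne0$, then $\mathcal T_l\subseteq\mathcal T_u\cup\mathcal T_{u^+}$.*
3. *Each piece has an anchor node $l$ such that the piece and its gradient vanish outside $\mathcal T_l$, its level is at most $\operatorname{lev}(l)+2$, and it involves no key with index above $l+1$.*
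4. *If $v$ is a cell, the only piece involving $\omega_k$ whose anchor is below $k$ is the descent of $v$. Its value at $(y,z)$ depends on $\omega_k$ only through $\langle y-y_v,\omega_k\rangle$.*

*Proof.* (1) In every row of the table, $\bar y_k(z)$ is affine in $\omega_k$ with a scalar coefficient in $[R_j/8,R_j/4]$. The set $\mathcal T_v$ involves only the centres of $v$ and its siblings.

(2) Suppose first that $l$ is a child of $u$. During the visit of $u$, the sections of $\mathcal T_l$ lie in $B_u$. The only other heights occur for $l=e(u)$, in the transfer after $u$. There the section is $B_l$ translated by $\vartheta(y_{u^+}-y_u)$. It lies in the same translate of $B_u$, which is the section of $\mathcal T_u\cup\mathcal T_{u^+}$. Deeper descendants follow by induction.

(3) Anchor the static well and the descent of a room $u$ at $u$. Anchor the merge of $u$ and the transfer after $u$ at $e(u)$. Anchor the opening at $u^+$ at $u^+$. The support and level claims follow from the table and the schedule. Only two kinds of piece involve a key beyond their anchor: the descent involves $\omega_{u+1}$, and the transfer involves $\omega_{u^+}=\omega_{e(u)+1}$.

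(4) For a cell, $k=v+1$, so the first claim follows from the list in (3). The descent depends on $\omega_k$ only through $|y-y_v-\vartheta R_1\omega_k/4|^2$, and $|\omega_k|=1$. ∎

### C.3 The Oracle

Fix $\pi_1\in(0,1]$ and an integer $\nu\in[1,\kappa]$. Define reveal probabilities $\pi_j$ for $j\ge2$, and a time scale $t_1$, by

$$\begin{aligned}
&\text{gradient model:}&&\pi_j=\min\{1,\pi_1(R_j/R_1)^q\},&&t_1=\nu/\pi_1;\\
&\text{value model:}&&\pi_j=1,&&t_1=\min\{\nu/\pi_1,\ D/8\}.
\end{aligned}$$

In both models put $t_j=\Lambda_jt_1$. Let $\xi=(U,I,V)$, where $U$ is uniform on $[0,1]$ and independent of $(I,V)$. Define

$$\hat G(x,\xi)=\Phi\nabla f_0(x)+\frac{\mathbf 1\{U\le\pi_1\}}{\pi_1}\,C_1Q\Big(\frac{g_1(x)}{C_1}\Big)+\sum_{j\ge2}\frac{\mathbf 1\{U\le\pi_j\}}{\pi_j}\,\Phi g_j(x).$$

By Lemma A.2, its mean is $\Phi\nabla f(x)$, and the centred level-1 term has $L^p$ norm at most $4C_1\nu^{1/r}\pi_1^{-1/q}$. A centred term of level $j\ge2$ is zero if $\pi_j=1$. Otherwise its $L^p$ norm is at most $2\pi_j^{-1/q}C_1R_j/R_1=2C_1\pi_1^{-1/q}$. Since $Q(0)=0$, at most three levels contribute, and

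$$\big(\mathbb E\|\hat G(x,\xi)-\Phi\nabla f(x)\|_*^p\big)^{1/p}\le12C_1\nu^{1/r}\pi_1^{-1/q}. \tag{8}$$

### C.4 Progress of an Algorithm

Consider an algorithm that queries $x_1,\dots,x_T\in\mathbb R^d$ and outputs $x_{T+1}$. It receives $\hat G(x_s,\xi_s)$, and also $f(x_s)$ in the value model. Set $U_{T+1}=0$.

Step $s\le T+1$ *touches* a node $k\ne0$ if $x_s\in\mathcal T_k$ and $U_s\le\pi_{\operatorname{lev}(k)+2}$. In the value model the second condition is automatic. By Lemma C.2(3), deleting pieces whose anchors are non-zero and untouched at step $s$ does not change the response at that step.

Let $\alpha_k$ be the first step touching $k$, and let $\tau_k$ be the first step touching any node $l\ge k$. These times are infinite if there is no such step. Put $\alpha_0=\tau_0=0$. The sequence $\tau_k$ is non-decreasing.

For a child $k$ of a level-$j$ room $v$, the *shortcut* $\mathsf S_k$ is the event that all of the following hold:

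- $\alpha_v=\tau_v$ and $\tau_k<\alpha_v+t_j$;
- step $\tau_k$ touches $k$;
- if $j\ge2$, then $\tau_{k-1}=\tau_k$.

**Lemma C.3.** *For a room $v$ of level $j$, the probability that $\mathsf S_k$ occurs for some child $k$ of $v$ is at most $1/R_j+\frac18\mathbf 1\{j=1\}$.*

*Proof.* Fix a child $k$. We compare the true run with simulations that use the same seed and the same $\xi_s$, but modified responses.

In a simulation, let $\tilde\alpha$ be the first step touching $v$, with $\tilde\alpha=0$ if $v=0$. Call a step $s\le T+1$ a *trial* if $\tilde\alpha\le s<\tilde\alpha+t_j$ and $U_s\le\pi_{j+1}$. For $s\le T$, the event $\{\tilde\alpha<s<\tilde\alpha+t_j\}$ is independent of $U_s$. The expected number of trials is therefore at most

$$2+t_j\pi_{j+1}\le3NR_j^{3/2+2\bar q}.$$

Each simulation below has two properties:

- its set of trials is determined by the randomness other than $\omega_k$;
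- given that randomness, it accesses $\omega_k$ through at most $D/2-1$ linear measurements.

By Lemma C.2(1), Lemma A.3 and (5), each trial then lies in $\mathcal T_k$ with conditional probability at most $(16R_{j-1}/R_j)^{D/2}\le R_j^{-D/36}$. Consequently,

$$\mathbb P(\text{some trial lies in }\mathcal T_k)\le3NR_j^{3/2+2\bar q-D/36}. \tag{9}$$

*Case $j\ge2$.* The event $\mathsf S_1$ is empty, so assume $k\ge2$. Simulate by deleting every piece that involves $\omega_k$. This simulation does not access $\omega_k$ at all. The deleted pieces have anchors at least $k-1$, so the two runs make the same queries up to and including step $\tau_{k-1}$. On $\mathsf S_k$, it follows that $\tilde\alpha=\alpha_v$ and that $\tau_k$ is a trial lying in $\mathcal T_k$. Hence (9) bounds $\mathbb P(\mathsf S_k)$.

*Case $j=1$.* In the true run, consider the steps $s\le T$ with $\alpha_v\le s<\alpha_v+t_1$ and $U_s\le\pi_1$. Their expected number is at most $1+t_1\pi_1\le2\nu$. Whether $s$ is such a step is determined before $(I_s,V_s)$ is drawn.

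Concatenate the messages of these steps, each restricted to $P_{I_s}$. By Lemma A.2, the length of this string plus its $\ell_1$ norm has expectation at most $6N$. By Markov's inequality, with probability at least $7/8$ the string, padded with zeros, belongs to

$$\mathcal W=\Big\{w\in\mathbb Z^{48N}:\sum_i|w_i|\le48N\Big\},\qquad\#\mathcal W\le2^{48N}\binom{96N}{48N}\le2^{144N}.$$

For each fixed $w\in\mathcal W$, simulate by deleting every piece that involves $\omega_k$, with two changes at the steps $\tilde\alpha\le s<\tilde\alpha+t_1$.

- If $U_s\le\pi_1$, read the message from the next $\#P_{I_s}$ symbols of $w$, using zeros if $w$ is exhausted.
- In the value model, restore the descent of $v$ in the returned function value.

Neither $\mathcal T_v$ nor the responses before $\tilde\alpha$ involve $\omega_k$, so the first property holds. In the gradient model the simulation never accesses $\omega_k$. In the value model, by Lemma C.2(4), it makes at most $t_1+1\le D/2-1$ linear measurements. So (9) applies for every $w$.

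Now suppose $\mathsf S_k$ occurs and the padded true string is $w\in\mathcal W$. No deleted piece matters before step $\alpha_v=\tau_v$. From then until step $\tau_k-1$, only the descent can matter, by Lemma C.2(4). The simulation with this $w$ reproduces its effect on both the message and the value. By induction, the two runs make the same queries through step $\tau_k$, which is a trial lying in $\mathcal T_k$. Thus $\mathbb P(\mathsf S_k)$ is at most $1/8$ plus $2^{144N}$ times the bound in (9).

Finally, $v$ has at most $2R_j^{3/2}$ children, and a cell has exactly one. Apart from the term $1/8$, the total probability is at most

$$6N\,2^{144N}R_j^{3+2\bar q-D/36}\le R_j^{3+2\bar q-D/72}\le1/R_j,$$

by (5) and (4). ∎

Call a cell *honest* if no shortcut occurs at any child of the cell or at any child of one of its ancestors.

**Lemma C.4.** *If $x_{T+1}\in\mathcal T_{e(0)}$, then $T+1\ge t_1\cdot\#\{\text{honest cells}\}$.*

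*Proof.* The last step touches the last node, so $\tau_k\le T+1$ for all nodes $k$. Put $\tau_{e(0)+1}=\infty$. Call a level-$j$ room $v$

- *slow* if $\tau_{e(v)}-\tau_v\ge t_j$;
- *clean* if $\alpha_v=\tau_v$ and $\tau_{e(v)}<\tau_{e(v)+1}$.

The root is clean.

Suppose $v$ has level $j\ge2$, is clean, is not slow, and has no shortcut at its children. We show that its child rooms are clean. Every child $k$ satisfies $\tau_k\le\tau_{e(v)}<\alpha_v+t_j$. By cleanness, step $\tau_k$ touches a node in $[k,e(v)]$. By Lemma C.2(2) and the monotonicity of $\pi_j$, it then touches a child $k'\ge k$ of $v$.

If $k'>k$, then $\tau_{k'-1}=\tau_{k'}=\tau_k$, so $\mathsf S_{k'}$ occurs. This is excluded, so $k'=k$ and $\alpha_k=\tau_k$. As $\mathsf S_k$ does not occur either, $\tau_{k-1}<\tau_k$. Applying these two conclusions to a child room $u$ and to $u^+=e(u)+1$ shows that $u$ is clean.

If a cell $v$ is clean and not slow, then step $\tau_{e(v)}$ touches $e(v)$, so $\mathsf S_{e(v)}$ occurs. Descending from the root, we conclude that every honest cell is slow or has a slow ancestor.

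The maximal slow rooms have disjoint index intervals $[v,e(v)]$, so their durations $\tau_{e(v)}-\tau_v$ sum to at most $T+1$. A slow room of level $j$ has duration at least $\Lambda_jt_1$ and contains at most $\Lambda_j$ cells. The claim follows. ∎

**Proposition C.5.** *If $T+1\le\Lambda t_1/2$, then $|\nabla f(x_{T+1})|\ge c_1$ with probability at least $1/2$.*

*Proof.* By Lemma C.3, each cell fails to be honest with probability at most $1/8+\sum_j1/R_j\le1/4$. By Markov's inequality, more than $\Lambda/2$ cells are honest with probability at least $1/2$. On that event, Lemma C.4 gives $x_{T+1}\notin\mathcal T_{e(0)}$, and Lemma C.1(3) applies. ∎

### C.5 Lower Bounds in Theorem 3.1

Set $\beta=4\varepsilon/(c_0c_1)$ and $\eta=\beta C_1/L$. For $X\in\mathcal B$ define

$$F(X)=\beta\eta\,f(\Phi^*X/\eta),\qquad G(X,\xi)=\beta\,\hat G(\Phi^*X/\eta,\xi).$$

Then $\nabla F(X)=\beta\Phi\nabla f(\Phi^*X/\eta)$. Lemma A.1 and duality give $|\Phi^*X|\le\|X\|$, so Assumption 2 holds.

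Choose the tree so that $K'/2\le\Lambda\le K'$, where $K'=\Delta L/(\beta C_1)^2\asymp K$. The gap is then at most $\beta\eta C_1\Lambda\le\Delta$, which is Assumption 1.

Let $\lambda=\sigma/(12\beta C_1)$. For small enough $c$, we have $\Lambda\ge4$ and $\lambda\ge c\sigma/\varepsilon\ge1$. Take

$$\nu=\begin{cases}1,&r\le q,\\ \lfloor\min\{\kappa,\lambda^r\}\rfloor,&q<r<\infty,\\ \kappa,&r=\infty,\end{cases}\qquad\pi_1=(\nu^{1/r}/\lambda)^q\le1.$$

By (8), Assumption 3 holds. Moreover, $\nu/\pi_1=\nu^{1-q/r}\lambda^q\ge H(\lambda)/2$.

An algorithm for $(F,G)$ induces an algorithm as in Appendix C.4, with $x_s=\Phi^*X_s/\eta$. Suppose it makes $T\le\Lambda t_1/4$ queries. Since $\Lambda t_1\ge4$, Proposition C.5 applies. Together with Lemma A.1, it gives

$$\mathbb E\|\nabla F(\hat X)\|_*\ge\beta c_0c_1/2=2\varepsilon.$$

This expectation includes the keys, so the algorithm fails for some fixed choice of them. The complexity therefore exceeds $\Lambda t_1/4\gtrsim Kt_1$.

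In the gradient model, $t_1\ge H(c\sigma/\varepsilon)/2$. In the value model, (4) gives $t_1\gtrsim\min\{N,H(c\sigma/\varepsilon)\}$. This proves both lower bounds. ∎
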